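# Calibration Criteria for Generalizing Experiments from Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing an experiment by covariate adjustment requires measuring the adjustment covariates in the target population. We study the alternative of reweighting the trial on one set of variables, $Z$, until it matches the target on a different, pre-treatment set $W$. The set $Z$ must screen off the population differences and the selection mechanism, but it may be unmeasured in the target and may contain the outcome. Such methods rest on rank or completeness conditions, which are usually assumed. We show that these conditions can be read from any causal diagram, with arbitrary latent confounding. For discrete variables, when those outside $Z$ have enough levels, we give an exact formula for the generic rank of $P(z,w)$. From it we derive a necessary and sufficient criterion, testable in polynomial time, for the reweighting to return the target effect in almost every model. For continuous variables with densities bounded above and below, the same graphical notion decides whether completeness is typical or impossible. Finally, we construct a best choice of $Z$ and prove that choosing which target variables to match is NP-complete.

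## 1. Introduction

An experiment is run on one group of units in order to learn about another. The two populations may differ, which is the problem of *transportability*. The units who enter and complete the study may also be unrepresentative, which is *selection bias* (Bareinboim and Pearl, 2016). Correa, Tian and Bareinboim (2019) gave graphical conditions under which one adjustment corrects for both:

$$P^*_x(y)=\sum_z P_x(y\mid z,S{=}1)\,P^*(z). \tag{1}$$

Their search is confined to sets $Z$ that are measured in the target. A trial, however, usually records far more than a census or registry does.

**Example 1.** *A trial measures the effect of an analgesic ($X$) on pain relief ($Y$). Frailty ($A$) affects relief and is more common in the target. Patients leave the trial depending on both frailty and relief. The target registry records only an earlier pain score ($W_1\to Y$) and past days in hospital ($A\to W_2$).*

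No adjustment works here, because the outcome itself drives selection. One can still look for a distribution of $(A,Y)$ that makes the trial reproduce the registry's distribution of $(W_1,W_2)$. Whether this determines the effect depends on the rank of a table of conditional probabilities. The continuous version of full rank, called *completeness*, also underlies nonparametric instrumental variables and proximal causal inference. It cannot be tested without further restrictions (Canay et al., 2013).

We ask what the causal diagram says about such conditions. Our contributions are as follows.

1. **Rank and Completeness.** For any diagram and any sets $Z,W$, we bound the rank of $P(z,w)$ by a graphical count. The bound is attained almost everywhere when the variables outside $Z$ have enough levels (Thm. 2). A corresponding dichotomy holds for continuous variables with densities bounded above and below (Thm. 4).
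2. **Graphical Characterization.** Suppose $W$ is pre-treatment, $Z$ screens off both sources of bias, and the same condition on levels holds. We characterize when reweighting generalizes the experiment in almost every model (Thms. 1 and 3). It can succeed even where completeness fails.
3. **Algorithmic Characterization.** The criterion is testable in polynomial time, and one explicit $Z$ satisfies it whenever any does (Thm. 5). Under a further graphical condition and with enough levels, no method based only on the conditional distributions shared by trial and target does better (Thm. 6). Choosing the variables to match is NP-complete (Thm. 7).

## 2. Preliminaries and Related Work

**Selection Diagrams.** A selection diagram $\mathcal D$ is a causal diagram with two kinds of extra nodes. Root nodes $T$ point to the observed variables whose mechanisms may differ between populations. A childless node $S$, with observed parents, indicates inclusion in the trial data. All observed variables are recorded in the trial.

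Fix a treatment value $x$. Form a directed acyclic graph (DAG) $G$ by replacing each bidirected edge with a latent common parent and then deleting $X$, $T$ and $S$. Let $G$ have $n$ vertices and $m$ edges. Write $p$ and $p^*$ for the source and target distributions under $do(x)$, and $q=p(\cdot\mid S{=}1)$ for the trial distribution. In statements about generalization, all distributions and selection probabilities are positive.

The sets $Pa(I)$ and $An(I)$ of parents and ancestors include $I$. The statement $(K\perp L\mid Z)$ means that $K\setminus Z$ and $L\setminus Z$ are disjoint and d-separated by $Z$ in $\mathcal D$ with $X$ deleted. We use the equivalent test by separation in the moral graph of the ancestors (Lauritzen et al., 1990). Each separation $(K\perp T,S\mid L)$ among observed variables gives an *invariance*

$$p^*(k\mid l)=p(k\mid l)=q(k\mid l). \tag{2}$$

**Levels and Genericity.** Except in Thm. 4, each vertex $v$ has finitely many levels, $n_v\ge2$. Put $d(Z)=\prod_{v\in Z}n_v$. The levels are *ample for $Z$* if every vertex outside $Z$ has more than $n\,d(Z)$ levels. This places no upper bound on latent variables. "Almost every" (a.e.) refers to Lebesgue measure on the conditional probability tables of $G$ in the source.

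**Proxies and Calibration.** The reweighting method is not new. Weighting on one set of variables to match another appears in survey sampling (Kott and Chang, 2010), selection models (d'Haultfœuille, 2010) and label shift (Lipton et al., 2018). Related inversions are used with instruments (Newey and Powell, 2003) and with proxies (Kuroki and Pearl, 2014; Miao et al., 2018; Shpitser et al., 2023; Iglesias-Alonso et al., 2025). These works take rank or completeness as a hypothesis, or derive it from distributional restrictions. Severini and Tripathi (2012) study functionals that remain identified without completeness.

Other routes go beyond (1) without proxies. Karvanen (2022) uses do-calculus, and Evans and Didelez (2015) use independence constraints to obtain generic recovery from selection.

**Generic Properties of Diagrams.** D-separation describes the independences of almost every discrete model (Meek, 1995) and of typical nonparametric ones (Boeken et al., 2024). Trek separation gives generic ranks in linear Gaussian models (Sullivant et al., 2010). Chen et al. (2024) relate ranks of discrete tables to d-separating sets. Andrews (2017) shows that completeness is generic when no diagram constrains the distribution. We know of no earlier characterization of completeness for arbitrary diagrams.

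Our upper bound uses the factorization of Tian and Pearl (2002), and the "webs" below are relatives of hedges (Shpitser and Pearl, 2006). Counting dimensions by subsets of variables follows Evans (2018), whose dimension theorem is close to our rank formula when $W$ is a single root.

## 3. Generalizing Experimental Findings through Calibration

We are given $q$ and $P^*(w)$, where $W$ contains no treatment and no descendant of one.

**Definition 1 (Calibration).** *For an observed set $Z$, a calibration is a distribution $\mu(z)$ that solves*

$$\sum_z q(w\mid z)\,\mu(z)=P^*(w)\quad\text{for all }w. \tag{3}$$

*It is correct if $\sum_z q(y\mid z)\,\mu(z)=P^*_x(y)$ for all $y$.*

The set $Z$ may overlap $W$ and $Y$. When $Z=W$, the only calibration is $P^*(z)$, and we recover (1).

The next definition describes which parts of $Z$ can be seen from $W$. Call the vertices of $W\setminus Z$ *proxies*, and those outside $Z\cup W$ *hidden*, whether or not the trial records them. A *seed* is a proxy or a child of a proxy. A *link* is an edge whose tail is hidden. A *sink* of a set $I$ is a member of $I$ with no child in $I$.

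**Definition 2 (Webs and Exposure).** *Fix $Z$ and $W$, and let $K\subseteq Z$.*

- *A vertex set $I$ is **anchored** if each member is joined to a seed by a path of links inside $I$, ignoring directions. Paths of length zero are allowed.*
- *A **$K$-web** is an anchored set whose sinks all lie in $K\cup W$.*
- *$K$ is **covered** by $W$ if $K\subseteq W\cup Pa(I)$ for some $K$-web $I$.*
- *A vertex $a\in Z$ is **exposed** to $W$ if $\{a\}$ is covered.*

The empty set is a web, and a union of $K$-webs is a $K$-web. Hence there is a largest one, $I_K$. It contains every hidden parent of its members, since adding such a parent gives another web. Unions of covered sets are covered.

**Definition 3 (Calibration Criterion).** *The pair $(Z,W)$ satisfies the criterion for $Y$ if*

*(i) $(Y\cup W\perp T,S\mid Z)$, and*

*(ii) every vertex of $Z$ that is exposed to $W\cup Y$ is exposed to $W$.*

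Condition (i) ensures that reweighting on $Z$ can remove both biases. Condition (ii) says that the outcome reveals no part of $Z$ that the target data leave unseen.

**Example 2.** *In Example 1, the set $Z=\{A,Y\}$ satisfies (i). The web $\{W_2\}$ exposes $A$. Since $Y$ is a child of $W_1$, the web $\{Y\}$ exposes $Y$. So the criterion holds. If only $W_1$ is recorded, $A$ is no longer exposed. It becomes exposed once $Y$ is added to $W$, so (ii) fails.*

**Example 3.** *Let dropout depend on $Z=\{A_1,A_2\}$, with edges $A_1\to A_2\leftarrow W$ and $A_2\leftrightarrow Y$. Only $A_2$ is exposed, with or without $Y$. The criterion holds, although (3) has many solutions and $Y$ depends on $A_1$ given $A_2$. If we add the edge $A_2\to Y$, the web $\{A_2,Y\}$ exposes $A_1$ to $W\cup Y$, and the criterion fails.*

**Theorem 1 (Calibration).** *Let $\mathcal D$ be any selection diagram and let $W$ be pre-treatment. Assume that $Z$ satisfies (i) and that the levels are ample for $Z$. For a.e. source model, every selection mechanism and every target model:*

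- *if (ii) holds, a calibration exists and every calibration is correct;*
- *if (ii) fails, some positive calibration is incorrect.*

*Members of $Y\setminus(Z\cup W)$ with no children are exempt from the condition on levels.*

The exemption admits binary outcomes. Theorem 1 follows from the results of the next section. All proofs are in the appendix.

## 4. Rank, Completeness and Bridges

In this section $G$ is any DAG and $Z,W,Y$ are any vertex sets. Let $\mathcal L_W$ be the span of the functions $z\mapsto p(Z{=}z,W{=}w)$, as $w$ varies. Its dimension is the rank of the table $p(z,w)$.

**Theorem 2 (Rank Formula).** *For all numbers of levels and all tables,*

$$\dim\mathcal L_W\;\le\sum_{K\subseteq Z\text{ covered by }W}\ \prod_{v\in K}(n_v-1). \tag{4}$$

*Equality holds a.e. provided that every proxy has more than $d(Z\setminus W)$ levels and every hidden vertex of $I_Z$ has more than $n\,d(Z\setminus W)$ levels. In particular, it holds a.e. when the levels are ample for $Z$.*

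**Example 4.** *Take $W\to A_1\to M\to A_2$ with $A_1\leftrightarrow A_2$, and let $Z=\{A_1,M,A_2\}$ be binary. The covered sets are $\emptyset$, $\{A_1\}$, $\{A_1,A_2\}$ and $Z$. The rank is therefore at most 4, however many levels $W$ has. The one conditional independence in the model, $(M\perp W\mid A_1)$, would allow rank 6.*

We call $W$ *complete for $Z$* if $E[h(Z)\mid W]=0$ implies $h=0$.

**Corollary 1.** *If some vertex of $Z$ is not exposed, $W$ is complete for $Z$ in no model. If all are exposed and the levels are ample for $Z$, it is complete in a.e. model.*

Exposure is more demanding than association. Take $W_0\to A_1\leftarrow A_2$ and $A_1\to C$, with $Z=\{A_1,A_2,C\}$ and $W=\{W_0,C\}$. Each $A_i$ is d-connected to $W_0$ given $C$, with or without the other. Yet $A_2$ is not exposed, so assuming completeness would contradict the diagram.

Completeness is often more than one needs. A *bridge* for $Y$ is a function $\beta$ such that $p(y\mid z)=\sum_w\beta(y,w)\,p(w\mid z)$ for all $y,z$. For positive $p$, one exists exactly when $\mathcal L_Y\subseteq\mathcal L_W$.

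**Theorem 3 (Bridges).** *Let the levels be ample for $Z$. The following are equivalent:*

*(a) every vertex of $Z$ exposed to $W\cup Y$ is exposed to $W$;*

*(b) $\mathcal L_{W\cup Y}=\mathcal L_W$ in a.e. model;*

*(c) a bridge for $Y$ exists in a.e. model.*

*If they fail, a.e. model has no bridge for $Y$.*

By (b), a pair that satisfies the criterion also yields the covariate-specific effects $P^*_x(y\mid w)$ in Theorem 1.

For continuous variables the conditions on levels disappear. Fix $M>1$. Let $\mathcal M$ be the set of models on $G$ in which each variable takes values in $[0,1]$ and has a conditional density, given its parents, between $1/M$ and $M$. Give $\mathcal M$ the sum of the $L^1$ distances between these densities. It is a complete metric space. A property is *typical* if it holds on a countable intersection of dense open sets.

**Theorem 4 (Continuous Variables).** *If (a) holds, then typically in $\mathcal M$, every square-integrable $h(Z)$ with $E[h\mid W]=0$ has $E[h\mid Y]=0$. In particular, if all of $Z$ is exposed, $W$ is typically complete for $Z$ over square-integrable functions. If some vertex of $Z$ is not exposed, this completeness fails in every model in $\mathcal M$.*

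### 4.1. Verifying the Criterion Efficiently

Formula (4) ranges over all subsets of $Z$, but the criterion involves only single vertices. The following lemma is the reason.

**Lemma 1.** *Let $W\subseteq W'$. Every set covered by $W$ is covered by $W'$. If $W$ and $W'$ expose the same vertices, they cover the same sets.*

> **Algorithm 1** IsExposed$(G,Z,W,a)$
>
> 1. Let $J$ be the set of all vertices.
> 2. Until $J$ stops changing, delete its sinks outside $\{a\}\cup W$, and then replace it by its largest anchored subset.
> 3. Return whether $a\in W\cup Pa(J)$.

Neither deletion removes a vertex of an $\{a\}$-web, and the final $J$ is such a web. So $J=I_{\{a\}}$. There are $O(n)$ rounds, each of linear cost. The whole criterion can therefore be tested in time $O(n^2(n+m))$.

## 5. Finding Valid Sets for Calibration

Let $R$ be the set of parents of $S$ in $G$. For an ancestral set $O\supseteq R$, let $D(O)$ consist of the vertices joined inside $O$ to a child of $T$ by a path of edges with latent tails, ignoring directions. This includes the children of $T$ in $O$. Let $F(O)$ consist of $R$ and the observed members of $Pa(D(O))$.

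For $O=An(Y\cup W\cup R)$ we write simply $D$ and $F$. Both can be computed in linear time.

**Theorem 5 (Best Weighting Set).** *If some pair $(Z,W)$ satisfies the criterion for $Y$, so does $(F,W)$.*

Calibration uses a single invariance. The next result gives a condition under which all the others add nothing.

**Theorem 6 (Optimality).** *Assume that $D\subseteq An(Y\cup R)$, that the levels are ample for $F$, and that $(F,W)$ fails the criterion. For a.e. source model and every target model, there is a distribution $\tilde p$ of the observed variables that satisfies every invariance (2) in place of $p^*$, agrees with $p^*$ on $W$, and differs from it on $Y$.*

The hypothesis on $D$ holds, for instance, when every shifted variable has no latent parent and is an ancestor of $Y$ or $S$. If there is just one such variable and no selection, then $\tilde p$ is itself a target model of the diagram, so no method of any kind identifies the effect.

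In general, matching an extra variable can enlarge $F$ and spoil the criterion. One may then have to discard some target measurements.

**Theorem 7 (Choosing What to Match).** *Given $\mathcal D$, $Y$ and $W$, it is NP-complete to decide whether some pair $(Z,W')$ with $W'\subseteq W$ satisfies the criterion. This holds even without selection bias.*

## 6. Conclusions

When the other variables have enough levels, a causal diagram determines the generic rank of $P(z,w)$, and with it completeness and the existence of bridges. This gives an exact criterion for generalizing an experiment by calibration when the covariates needed for adjustment are missing in the target.

The results concern identification, and say nothing about how well conditioned (3) is. They do not use post-treatment variables observed in the target under natural treatment, as Correa et al. (2019) do. Apart from the special case noted, Theorem 6 covers only methods based on (2). Methods that also exploit the diagram's other constraints can identify more.

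## A. Appendix: Proofs in Sections 3 and 4

### A.1. Proof of Theorem 2

Write $A=Z\setminus W$, $B=W\setminus Z$ and $C=Z\cap W$. The table $p(z,w)$ is block diagonal, with one block for each value $c$ of $C$. A set $K$ is covered exactly when $K\setminus C$ is, and $\sum_{K\subseteq C}\prod_{v\in K}(n_v-1)=d(C)$. It therefore suffices to fix $c$ and compare the rank of its block with

$$r=\sum_{K\subseteq A\text{ covered}}\ \prod_{v\in K}(n_v-1).$$

**Upper bound.** Call $J$ *closed* if it contains all hidden parents of its members. For closed $J$ and coefficients $\beta(b)$, put

$$\Phi_J=\sum_{\text{hidden variables in }J}\ \prod_{v\in J}p(v\mid pa_v),\qquad f_J=\sum_b\beta(b)\,\Phi_J .$$

Then $f_J$ is a function of $A\cap Pa(J)$ and is linear in $\beta$. For the full vertex set $V$, the map $\beta\mapsto f_V$ is the block in question. Two reductions preserve closedness.

- **(R1)** Delete a sink $u\notin W$. If $u$ is hidden, $f_{J\setminus u}=f_J$. If $u\in A$, then $f_{J\setminus u}=\sum_u f_J$.
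- **(R2)** Replace $J$ by its largest anchored subset $J^\circ$. No link joins $J^\circ$ to $J\setminus J^\circ$, and the latter contains no seed. Hence $f_J=f_{J^\circ}\,\Phi_{J\setminus J^\circ}$, and the last factor does not involve $b$.

Give each variable a reference level $0$. The *$K$-moments* of a function are the values of its margin on $K$ at configurations with no coordinate equal to $0$. There are $\prod_{v\in K}(n_v-1)$ of them. By inclusion–exclusion, a function vanishes if all its moments do.

Impose on $\beta$ the $r$ linear conditions that the $K$-moments of $f_{I_K}$ vanish for every covered $K\subseteq A$. We show by induction on $|J|$ that $f_J=0$ for every $J$ obtainable from $V$ by reductions. The case $J=V$ then bounds the rank by $r$.

If $J$ is not anchored or has a hidden sink, $f_J$ is a multiple of the function for a smaller obtainable set, so it vanishes. Otherwise let $H$ be the set of sinks of $J$ in $A$, and take any $K\subseteq A\cap Pa(J)$.

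If some $u\in H$ lies outside $K$, the $K$-moments of $f_J$ vanish, because $\sum_uf_J=f_{J\setminus u}=0$.

If $H\subseteq K$, then $J$ is a $K$-web and $K$ is covered. We claim that $I_K$ survives every reduction leading to $J$. This is clear for (R2). A vertex $u$ deleted by (R1) lies outside $Pa(J)$, and hence outside $K\cup W$. If it belonged to $I_K$, it would be a sink of $I_K$, which is impossible. Thus $J=I_K$, and the $K$-moments vanish by assumption. So $f_J=0$.

**Lower bound.** If $B$ is empty, $r=1$ and there is nothing to prove. Otherwise, note that each minor of the block is a polynomial in the free table entries. It suffices to find *complex* tables, with rows summing to one, for which the block has rank at least $r$.

Identify the levels of each $v\in Z$ with $\mathbb Z_{n_v}$. Exactly $r$ characters of $\prod_{v\in A}\mathbb Z_{n_v}$ have covered support. Call them $\chi^1,\dots,\chi^r$, and note that $r\le d(A)$. Let $K_g$ be the support of $\chi^g$, and put $I^g=I_{K_g}$. For a parameter $t$, set

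$$p(v\mid pa_v)=\pi_v(v)+t\sum_{g:\,v\in I^g}\alpha_{g,v}(v)\prod_{u\to v}\gamma_{g,u,v}(u).$$

The factors that involve a vertex $u$ are chosen as follows, with $\omega=e^{2\pi i/n}$.

- **$u$ hidden.** Let $\pi_u$ be the point mass at $0$. For each $g$ with $u\in I^g$, reserve $n$ further levels $(g,j)$, $j\in\mathbb Z_n$. Let $k$ be the number of children of $u$ in $I^g$, so that $1\le k<n$. At level $(g,j)$ put $\alpha_{g,u}=\omega^{-jk}$ and $\gamma_{g,u,v}=\omega^{j}$. Both vanish at all other levels.
- **$u\in B$.** Label some of its levels $0,1,\dots,r$. Let $\pi_u$ be uniform, $\alpha_{g,u}=1_g-1_0$ and $\gamma_{g,u,v}=1_g$, where $1_g$ is the indicator of level $g$.
- **$u\in Z$.** Let $\pi_u$ be uniform, $\alpha_{g,u}$ a nontrivial character, and each $\gamma_{g,u,v}$ a character. For $u\in A$, choose them so that the factors indexed by $g$ multiply to $\chi^g_u$, the $u$-component of $\chi^g$.

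The last choice is always possible. If $u$ has a child in $I^g$, one $\gamma$ is free. If $u$ is a sink of $I^g$, then $u\in K_g$ and we take $\alpha_{g,u}=\chi^g_u$. If $u\notin Pa(I^g)$, then $\chi^g_u$ is trivial. Every $\alpha$ sums to zero, so the rows sum to one.

Expand the product of all tables. In each term, every vertex chooses either $\pi$ or an index $g$. Sum over a hidden vertex $u$. If $u$ chooses $\pi$, the sum vanishes unless all its children do too. If $u$ chooses $g$, it vanishes whenever a child chooses a different index. Otherwise it equals $\sum_j\omega^{j(k'-k)}$, where $k'\le k$ children choose $g$, and this is nonzero only for $k'=k$.

In a surviving term, the vertices choosing $g$ therefore form a union of components of $I^g$ under links. Each such component contains a seed.

Now take the column in which every proxy has level $g$. A seed choosing $g'\ne g$ contributes zero there, so only the index $g$ occurs. The column is thus a polynomial in $t$ of degree $|I^g|$. Its leading coefficient comes from the term in which all of $I^g$ chooses $g$, and is a nonzero multiple of $\chi^g$. Distinct characters are linearly independent, so these $r$ columns are independent for large $t$. ∎

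Corollary 1 follows. The right side of (4) equals $d(Z)$ exactly when every subset is covered, which happens exactly when every vertex is exposed.

### A.2. Proof of Lemma 1

A $K$-web for $W$ is a $K$-web for $W'$: if an edge ceases to be a link, both its endpoints become seeds. This proves the first claim.

Suppose now that the exposed vertices agree, and let $K$ be covered by $W'$. Let $I$ and $I_0\subseteq I$ be the largest $K$-web and the largest $\emptyset$-web for $W'$. For $a\in Z$, let $J_a$ be the largest $\{a\}$-web for $W$. Put

$$N=W'\cup Pa(I_0),\qquad E=Z\cap(I\setminus I_0),\qquad J=(I\setminus I_0)\cup\bigcup_{a\in K\cup E}J_a .$$

We show that $J$ is a $K$-web for $W$ that covers $K$. All proxies for $W'$ lie in $I_0$. So every vertex of $I\setminus I_0$ outside $E$ is hidden for $W'$. Such a vertex has a child in $I\setminus I_0$, because it is not a sink of $I$ and $I_0$ is closed.

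*Covering.* Let $a\in K$. If $a\notin N$, then $a\in Pa(I\setminus I_0)$. If $a\in N$, then $a$ is exposed to $W'$ and hence to $W$, so $a\in W\cup Pa(J_a)$.

*Sinks.* It remains only to show that each $a\in E\setminus(K\cup W)$ has a child in $J$. If $a\notin N$, it has a child in $I$ and none in $I_0$, as required. If $a\in N$, then $I_0\cup J_a$ is an $\emptyset$-web for $W'$. So $J_a\subseteq I_0$, and $a\notin J_a$. Since $a$ is exposed to $W$, it has a child in $J_a$.

*Anchoring.* Each $J_a$ is anchored for $W$. From any vertex of $I\setminus I_0$, follow links for $W'$ inside $I$ toward a seed, stopping before entering $I_0$. We reach a vertex that is a seed for $W'$ or is linked to $I_0$. From there, follow a directed path through hidden vertices of $I\setminus I_0$ to some $e\in E$, possibly of length zero.

This directed path together with $I_0$ is an $\{e\}$-web for $W'$. So $e$ is exposed to $W'$, and hence to $W$. Also $e\notin N$, since otherwise the same set would be an $\emptyset$-web containing $e$, whereas $e\notin I_0$.

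If $e\notin J_e$, then $J_e$ is an $\emptyset$-web, and $e\in W\cup Pa(J_e)\subseteq N$, a contradiction. So $e\in J_e$. Links for $W'$ are links for $W$, so the starting vertex is joined inside $J$ to a seed for $W$. ∎

### A.3. Proof of Theorem 3

Let $\Lambda$ be the set of vertices with a directed path to a proxy that avoids $Z$, including the proxies themselves. Put $W^+=W\cup Pa(\Lambda)$, so that $W^+\setminus Z=\Lambda$. Write $p_\lambda$ for the distribution under $do(\Lambda=\lambda)$.

**Lemma 2.** *If the levels are ample for $Z$, then a.e. $\mathcal L_W=\mathcal L_{W^+}$, and this space is spanned by the functions*

$$z\mapsto 1\{z\text{ takes the value }c\text{ on }Z\cap W^+\}\;p_\lambda(z), \tag{5}$$

*as $c$ and $\lambda$ vary.*

*Proof.* Let $I$ be a $K$-web for $W^+$. We check that $I\cup\Lambda$ is a $K$-web for $W$. Each vertex of $\Lambda$ is joined by links to a proxy for $W$. Each seed for $W^+$ lies in $\Lambda$, is linked to $\Lambda$, or is a seed for $W$. Each vertex of $W^+\setminus W$ has a child in $\Lambda$, so it is not a sink and it lies in $Pa(I\cup\Lambda)$.

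Hence $W$ and $W^+$ cover the same sets. Since $\mathcal L_W\subseteq\mathcal L_{W^+}$, Theorem 2 gives equality a.e. Finally, $p(z,w^+)$ is the function (5) times $\prod_{v\in\Lambda}p(v\mid pa_v)$, a positive number determined by $w^+$. ∎

*(a) ⇔ (b).* We always have $\mathcal L_W\subseteq\mathcal L_{W\cup Y}$. By Theorem 2 and the first claim of Lemma 1, the dimensions agree a.e. exactly when the covered sets agree. By Lemma 1, this is (a).

*(b) ⇒ (c).* This holds because $\mathcal L_Y\subseteq\mathcal L_{W\cup Y}$.

*(c) ⇒ (b).* Let $\mathcal N$ be the span of the functions (5). It does not depend on the tables of $\Lambda$, and it is closed under multiplication by the indicators in (5). Put $Y'=Y\setminus\Lambda$.

Fix the tables outside $\Lambda$. For a.e. such choice, (c), Lemma 2 and Fubini's theorem give $p(\cdot,y')\in\mathcal N$ for a.e. choice of the tables of $\Lambda$. By continuity this holds for all tables of $\Lambda$, including point masses. So $p_\lambda(\cdot,y')\in\mathcal N$ for all $\lambda$ and $y'$.

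Each function $p(\cdot,w^+,y)$ is a constant times an indicator from (5) times some $p_\lambda(\cdot,y')$. Thus $\mathcal L_{W\cup Y}\subseteq\mathcal L_{W^+\cup Y}\subseteq\mathcal N=\mathcal L_W$ a.e.

For the last claim, the inclusion $\mathcal L_Y\subseteq\mathcal L_W$ says that two matrices with polynomial entries have equal rank. Each rank is constant a.e., so the inclusion holds a.e. or fails a.e. ∎

### A.4. Proof of Theorem 1

By (i), $q(y,w\mid z)=p(y,w\mid z)=p^*(y,w\mid z)$. Since $W$ is pre-treatment, $p^*(w)=P^*(w)$. So $p^*(z)$ is a correct calibration.

Every calibration has the form $p^*(z)+h(z)p(z)$ with $h$ orthogonal to $\mathcal L_W$. Conversely, every sufficiently small such $h$ gives a positive calibration. Its error is $\sum_zh(z)p(z,y)$. Hence all calibrations are correct exactly when $\mathcal L_Y\subseteq\mathcal L_W$, and Theorem 3 applies.

For the exemption, $\mathcal L_W$ does not involve the table of a childless $Y_i\notin Z\cup W$. The function $p(\cdot,y)$ is multilinear in the vectors $p(y_i\mid\cdot)$, and each of these ranges over the same open set for any number of levels of $Y_i$. So whether the inclusion holds a.e. does not depend on that number. ∎

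### A.5. Proof of Theorem 4

Assume (a). For a dyadic box $Q\subseteq[0,1]^Y$ and an integer $k\ge1$, let $\mathcal U_{Q,k}$ be the set of models in which some bounded $\beta$ satisfies

$$\big\|\,p(z)\,E[\beta(W)-1_Q(Y)\mid z]\,\big\|_{L^2(dz)}<1/k .$$

This set is open, because the joint density is uniformly bounded and depends continuously on the model in $L^1$.

It is also dense. Approximate any model by one whose densities lie strictly between $1/M$ and $M$ and are constant on a dyadic grid fine enough to represent $Q$. The cell indices form a discrete model on $G$. Refine the grids outside $Z$ until the levels are ample, and perturb the tables slightly so that Theorem 3 supplies a bridge. The norm above is then zero.

In a model belonging to all the $\mathcal U_{Q,k}$, the Cauchy–Schwarz inequality shows that $E[h\mid W]=0$ implies $E[h\,1_Q(Y)]=0$ for every $Q$. So $E[h\mid Y]=0$. Taking $Y=Z$ gives the statement on completeness.

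Now suppose that $a\in Z$ is not exposed, and fix any model in $\mathcal M$. Define $f_J$ as in A.1, with integrals in place of sums and with $\beta$ a bounded function of $w$. Algorithm 1 passes from $V$ to $I_{\{a\}}$ by reductions. Each one leaves $f_J$ unchanged, integrates out a variable of $Z$ other than $a$, or divides by a function of the remaining variables that is bounded above and away from zero.

Their composition is a bounded linear surjection from $L^2(dz)$ onto the $L^2$ space of the remaining variables, which include $a$. It sends every $f_V$ into the proper closed subspace of functions that do not depend on $a$. So the functions $f_V$ are not dense. Any nonzero $h$ orthogonal to all of them has $E[h\mid W]=0$. ∎

## B. Appendix: Proofs in Section 5

Form the moral graph of an ancestral set $O\supseteq R$ together with $T$ and $S$. In it, $F(O)$ is exactly the set of observed vertices joined to $T$ or $S$ by a path whose interior is latent. This has two consequences.

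- **(F1)** The set $F$ satisfies condition (i).
- **(F2)** Let $K,L$ be observed, with $(K\perp T,S\mid L)$, and put $O'=An(K\cup L\cup R)$. No path that avoids $L$ in the moral graph of $O'$ joins $K$ to $F(O')$. In particular, $(K\perp F(O')\mid L)$.

Both $D(O)$ and $F(O)$ increase with $O$.

### B.1. Proof of Theorem 5

By (F1), only (ii) needs proof. It is a graphical statement, so we may choose the levels. Make the variables of $F$ binary, give those of $Z\setminus F$ more than $n\,d(F)$ levels, and give all others more than $n\,d(Z\cup F)$. These levels are ample for $F$.

For the pair $(Z,W)$, every hidden vertex of $I_Z$ is joined to a proxy by a path that avoids $Z$ in the moral graph of $An(Z\cup W)$. By (F2), neither these vertices nor the proxies lie in $F$. So equality holds a.e. in (4) for $(Z,W)$.

By Lemma 1, the bound (4) for $(Z,W\cup Y)$ has the same value. Hence a.e. there is a bridge relative to $Z$, that is, $E[\beta(y,W)-1\{Y=y\}\mid Z]=0$. By (F2), this remains true given $Z\cup F$, and therefore given $F$. So a bridge relative to $F$ exists a.e., and Theorem 3 gives (ii). ∎

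### B.2. Proof of Theorem 6

Throughout, $Z=F$. Let $H$ be the set of vertices of $D\setminus An(R)$ with no proper descendant in $D$. They are observed and have no proper descendant in $F$. Every vertex of $D$ is an ancestor of $H\cup R$. Write $f=(h,f')$ for values of $H$ and $F\setminus H$.

**Step 1: a perturbation on $F$.** Let $\Psi(f)$ be the product of the tables of $D$, summed over the latent vertices of $D$. Those latent vertices have no children in $An(Y\cup W\cup R)$ outside $D$. So $p(f)=\Psi(f)\,\Gamma(f')$ for a positive function $\Gamma$.

For the same reason, the set $\Lambda$ of A.3 is disjoint from $D$. Thus $p_\lambda(f)$ factors in the same way, and $p_\lambda(f)/p(f)$ depends only on $f'$. By Lemma 2, a.e. the span of the functions $f\mapsto p(w\mid f)$ has the form

$$\{\text{all functions of }H\cap W^+\}\otimes\mathcal K_W,$$

where $\mathcal K_W$ is a space of functions of $f'$ that contains the constants.

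The same holds with $Y$ in place of $W$. Moreover $H\subseteq Y^+$, since each vertex of $H$ is an ancestor of $Y$ and its proper descendants avoid $F$.

By Theorem 3, a.e. the span for $Y$ is not contained in the span for $W$. So either $H\not\subseteq W^+$ or $\mathcal K_Y\not\subseteq\mathcal K_W$. In the first case let $\nu=1$. In the second, take $\nu(f')$ orthogonal to $\mathcal K_W$ but not to $\mathcal K_Y$.

Let $\phi(h)$ be nonzero and sum to zero in each coordinate, with $\phi=1$ if $H$ is empty. Then $\eta=\phi\,\nu$ satisfies

$$\sum_f\eta(f)\,p(w\mid f)=0\ \text{ for all }w,\qquad\sum_f\eta(f)\,p(y\mid f)\ne0\ \text{ for some }y. \tag{6}$$

**Step 2: extension to all observed variables.** Let $\kappa$ be the source distribution of the other observed variables when the observed members of $D$ are set by intervention. Define the signed measure $\delta=\eta\,\kappa/\Gamma$.

On the observed part of $An(Y\cup W\cup R)$, the margin of $\delta$ is $\eta(f)\,p(\cdot\mid f)$. By (6), its margin on $W$ is zero and its margin on $Y$ is not. In particular its total mass is zero.

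We check that $\delta(k,l)=p(k\mid l)\,\delta(l)$ whenever $(K\perp T,S\mid L)$. Put $O'=An(K\cup L\cup R)$.

- Suppose some $u\in H$ lies outside $O'$. Sum out the proper descendants of $u$, which occur only in $\kappa$. What remains depends on $u$ only through $\phi$, so the sum over $u$ is zero. The margin on $O'$ therefore vanishes.
- Otherwise $D\subseteq D(O')$ and $F\subseteq F(O')$. The tables of $O'\setminus D(O')$ contribute the same factor to the margins of $\delta$ and $p$ on the observed part of $O'$. The ratio of these margins is thus a function of $F(O')$, and (F2) gives the identity.

So $\tilde p=p^*+\varepsilon\delta$ has the required properties for small $\varepsilon>0$. ∎

In the special case noted after the theorem, $D=H=\{u\}$. Then $\tilde p$ arises from adding $\varepsilon\eta/\Gamma$ to the target table of $u$, so it is a target model.

### B.3. Proof of Theorem 7

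Membership in NP follows from Section 4.1. For hardness, take a Boolean formula in conjunctive normal form and build a diagram with $X\to Y$ and:

- a vertex $C_j$ for each clause, with $T\to C_j\to Y$;
- vertices $L$ and $E_L$ for each literal, with $T\to E_L\to L$ and $E_L\leftrightarrow\bar L$, where $\bar L$ is the opposite literal;
- an edge $C_j\to L$ whenever $L$ occurs in clause $j$.

Let $W$ be the set of literal vertices. For $W'\subseteq W$, Theorem 5 lets us take $Z=F$. This set consists of all the $C_j$, the $E_L$ with $L\in W'$, and those $L\in W'$ whose opposite is also in $W'$. The proxies are therefore the literals of $W'$ whose opposite is absent, and they form a consistent partial assignment.

A web for $W'$ contains only proxies and their latent parents. Indeed, the other child $E_{\bar L}$ of the latent parent of a proxy $L$ is not an ancestor of $F\cup W'$, so it lies in no web. Hence $C_j$ is exposed to $W'$ exactly when one of its literals is a proxy.

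Adding $Y$ exposes every $C_j$ and nothing else that is new. So the criterion holds exactly when the proxies satisfy every clause. Some $W'$ achieves this if and only if the formula is satisfiable. ∎
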